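# A short proof of the fairness guarantee for decentralized SearchFair

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Related work · 3 Background · 4 Decentralized SearchFair · 5 Theoretical analysis · 6 Limitations and extensions · 7 Conclusion · References · Appendix

## 1 INTRODUCTION

A classifier trained only for accuracy may treat two demographic groups very differently. **Group fairness** measures this difference, and a penalty in the training objective can reduce it. In **decentralized learning**, tuning the penalty is delicate, because each client sees only its own data and talks only to its neighbors.

Labiad's D-SearchFair [5] tunes the penalty by bisection. Each round trains the models by decentralized SGD (D-SGD) and estimates their fairness by gossip. The main result of [5], Theorem 5.5, says that with finitely many iterations of both subroutines, some round produces client models $\theta_i$ with

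$$\mathbb E|\hat f(\theta_i)|\le \varepsilon+2\delta\quad\text{for all } i,\qquad \delta:=m\max\Big(\frac1{N_1},\frac1{N_{-1}}\Big).$$

Here $\hat f$ is the empirical fairness score and $N_{\pm1}$ are the group sizes. At most $m$ data points lie on the decision boundary of any exact minimizer.

**Motivation** The proof in [5] combines a perturbation inequality involving inverse margins, a separate analysis of bisection without a root, and a chain of sign comparisons between expectations. We show that one counting argument replaces all three.

**Contributions** Around each exact minimizer there is an open set of models on which at most $m$ predictions vary. Either every model in this set is nearly fair, or all of them send the bisection in the same direction. This alternative shows both that exact bisection reaches a fair set and that the clients follow it there.

- The proof is self-contained. The convergence of D-SGD, which [5] cites, is proved in the appendix.
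- The conclusion is stronger: $\mathbb E\max_i|\hat f(\theta_i)|\le\varepsilon+\delta$, with no increase in the number of gossip iterations.
- The classifier's score need only be continuous in the parameter, whereas the proof in [5] takes it to be linear.

## 2 RELATED WORK

SearchFair is due to Lohaus, Perrot and von Luxburg [6], whose analysis rests on continuity in the penalty weight. The closest work is [5], which contains the only earlier proof of the theorem that we know of. We keep two of its ideas: examining the limit of the bisection, and showing that the estimated signs are correct until fairness is reached. Later work on fair decentralized learning [1], [8] treats other algorithms and fairness criteria.

Mangold et al. [7] bound changes in group fairness through inverse margins, as Lemma 5.2 of [5] does. They also observe that points with a large enough margin keep their prediction, and we need only this observation. Bisection for functions with small jumps is a standard tool; see for example [3, Lemma 3.6].

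The gossip estimate is classical [2], and the convergence of D-SGD is well known [4], [9], [10]. The theorem of [4] quoted in [5] concerns the average of the client models, so we include a direct proof for the individual models. It uses the familiar device of centering near a fixed point of the noiseless iteration. The shift we use appears as the first-order disagreement term in [9].

## 3 BACKGROUND

There are $K$ clients. Client $i$ holds a fixed finite dataset $\hat D_i$ of points $z=(x,s,y)$, with sensitive attribute $s\in\{-1,1\}$ and label $y\in\{-1,1\}$. We write $\hat D$ for the union of these datasets, with multiplicity.

The clients communicate through a symmetric doubly stochastic matrix $W$ with $\rho:=\|W-\mathbf 1\mathbf 1^T/K\|_{\rm op}<1$. Thus $W$ fixes $\mathbf 1$ and contracts $\mathbf 1^\perp$ by the factor $\rho$.

### 3.1 Fairness metrics

A model $\theta\in\mathbb R^d$ predicts the positive class when $h_\theta(x)\ge0$. Demographic parity counts all data points, and equality of opportunity counts those with $y=1$. Let $N_s\ge1$ be the number of counted points with attribute $s$. Put $w_z=s/N_s$ for counted points and $w_z=0$ for the others. For either metric,

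$$\hat f(\theta)=\sum_{z\in\hat D}w_z\,\mathbb I_{h_\theta(x)\ge0}.$$

We use only that $|\hat f|\le1$, that $\sum_z|w_z|=2$, and that $|w_z|\le\max(1/N_1,1/N_{-1})$.

### 3.2 SearchFair

Let $\theta^*(\lambda)$ be the exact minimizer for penalty weight $\lambda$ (Section 4.1). SearchFair starts from a bracket whose ends $\lambda_-,\lambda_+\ge0$, in either order, satisfy

$$\hat f(\theta^*(\lambda_-))\le0\le\hat f(\theta^*(\lambda_+)).\tag{1}$$

In round $c$, the midpoint $\lambda_c$ replaces $\lambda_+$ if $\hat f(\theta^*(\lambda_c))>0$, and replaces $\lambda_-$ otherwise.

We call this deterministic process, continued forever, the *exact bisection*. Its brackets all satisfy (1). They shrink to a point $\lambda_\infty$ of the initial closed bracket $\Lambda$.

### 3.3 D-SGD

To minimize $\sum_i g_i$, where $g_i(\theta)=\mathbb E\,G_i(\theta,Z_i)$, D-SGD draws fresh samples at each step and sets

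$$\theta_i^{(t+1)}=\sum_j W_{ij}\Big(\theta_j^{(t)}-\eta\nabla G_j(\theta_j^{(t)},Z_j^{(t)})\Big).$$

**Lemma 3.1 (Convergence of each client)** *Suppose that each $g_i$ is $\mu$-strongly convex and each $\nabla G_i(\cdot,z)$ is $L$-Lipschitz. Suppose also that $\mathbb E\|\nabla G_i(\theta^*,Z_i)\|^2<\infty$ at the minimizer $\theta^*$ of $\sum_i g_i$. Run $T$ steps with $\eta=T^{-1/2}$. Then, for every $i$,*

$$\mathbb E\|\theta_i^{(T)}-\theta^*\|^2\to0\quad\text{as }T\to\infty.$$

*The starting points may be random and depend on $T$, provided they are independent of the samples and their second moments stay bounded as $T\to\infty$.*

The proof is in the appendix.

### 3.4 Gossip mean estimation

Let $u\in\mathbb R^K$ have mean $\bar u$. After $t$ gossip iterations, client $j$ holds $(W^tu)_j$. Since $u-\bar u\mathbf 1$ is the projection of $u$ on $\mathbf 1^\perp$,

$$|(W^tu)_j-\bar u|\le\|W^t(u-\bar u\mathbf 1)\|_2\le\rho^t\|u\|_2\le\rho^t\|u\|_1.\tag{2}$$

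## 4 DECENTRALIZED SEARCHFAIR

This section recalls the setting and the algorithm of [5].

### 4.1 Setup

Fix $\beta>0$. For $\lambda\ge0$, client $i$ uses the sample objective

$$G_i(\theta,z)=L_i(\theta,z)+\lambda\tilde F_i(\theta,z)+\beta\Omega(\theta),$$

made of a loss, a fairness surrogate and a regularizer. Its samples may come from its true or its empirical distribution. Taking expectations and averaging over the clients gives $g_\lambda=l+\lambda\tilde f+\beta\Omega$, whose minimizer is $\theta^*(\lambda)$.

### 4.2 Assumptions

We keep the numbering of [5] and retain only the conditions we use.

**Assumption 1 (Continuity)** The map $\theta\mapsto h_\theta(x)$ is continuous for each data point.

**Assumption 2 (Smoothness)** The gradients of $L_i(\cdot,z)$, $\tilde F_i(\cdot,z)$ and $\Omega$ are Lipschitz, uniformly in $z$.

**Assumption 3 (Convexity)** The functions $L_i(\cdot,z)$ and $\tilde F_i(\cdot,z)$ are convex, and $\Omega$ is strongly convex.

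**Assumption 4 (Noise)** The sample gradients of $L_i$ and $\tilde F_i$ have finite second moments at each $\theta^*(\lambda)$.

**Assumption 5 (Mixing)** The matrix $W$ is as in Section 3.

**Assumption 6 (Boundary points)** For each $\lambda\in\Lambda$, at most $m$ points of $\hat D$ satisfy $h_{\theta^*(\lambda)}(x)=0$.

In [5], smoothness and convexity are imposed on the loss from which $\tilde F_i$ is built, and $\tilde F_i$ inherits them. Section 6.1 discusses the endpoints of $\Lambda$ in Assumption 6.

Under Assumptions 2–5, Lemma 3.1 applies for each $\lambda\ge0$, with $\mu$ the strong convexity constant of $\beta\Omega$. Moreover, $\lambda\mapsto\theta^*(\lambda)$ is continuous, since strong convexity gives

$$\mu\|\theta^*(\lambda')-\theta^*(\lambda)\|\le\|\nabla g_{\lambda'}(\theta^*(\lambda))\|=|\lambda'-\lambda|\,\|\nabla\tilde f(\theta^*(\lambda))\|.\tag{3}$$

### 4.3 Algorithm

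Define the local scores and their mean by

$$\varphi_i(\theta)=K\sum_{z\in\hat D_i}w_z\mathbb I_{h_\theta(x)\ge0},\qquad \hat\varphi(\theta_1,\dots,\theta_K)=\sum_{i=1}^K\sum_{z\in\hat D_i}w_z\mathbb I_{h_{\theta_i}(x)\ge0}.$$

In particular, $\hat\varphi(\theta,\dots,\theta)=\hat f(\theta)$.

**D-SearchFair ([5], Algorithm 3).** Each client starts with its own copy of a common bracket satisfying (1). A round has three steps.

1. The clients run $T$ steps of D-SGD, each using the midpoint of its own bracket as $\lambda$. They obtain $\theta_1,\dots,\theta_K$.
2. They run $t_{\rm gossip}$ gossip iterations on $(\varphi_i(\theta_i))_i$. Client $j$ obtains the *estimate* $\hat\varphi_j$.
3. Client $j$ replaces its $\lambda_+$ by its midpoint if $\hat\varphi_j>0$, and replaces its $\lambda_-$ otherwise.

The D-SGD calls may restart from fixed initial models or continue from the previous round's models. The proof covers both conventions.

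## 5 THEORETICAL ANALYSIS

We first establish the alternative described in the introduction, then deduce the theorem. Assumptions 1–6 are in force.

### 5.1 Fairness or a common sign

Fix $\varepsilon>0$ and any $t_{\rm gossip}$ such that

$$4K\rho^{\,t_{\rm gossip}}\le\varepsilon.\tag{4}$$

Since $\sum_i|\varphi_i(\theta_i)|\le2K$, inequality (2) puts every estimate $\hat\varphi_j$ within $\varepsilon/2$ of $\hat\varphi(\theta_1,\dots,\theta_K)$.

For $\lambda\in\Lambda$, consider the models that preserve every nonzero sign of the exact minimizer:

$$U_\lambda=\big\{\theta:\ h_\theta(x)\,h_{\theta^*(\lambda)}(x)>0\ \text{ for every data point with }h_{\theta^*(\lambda)}(x)\ne0\big\}.$$

This set contains $\theta^*(\lambda)$, and it is open by Assumption 1 and the finiteness of $\hat D$. By definition, $\theta^*(\lambda')\in U_\lambda$ implies $U_{\lambda'}\subseteq U_\lambda$.

Call $\lambda$ **fair** if $|\hat f|\le\delta+\varepsilon/2$ throughout $U_\lambda$.

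**Lemma 5.1 (Common sign)** *If $\lambda$ is not fair, then all values of $\hat f$ on $U_\lambda$, and all estimates computed from models $\theta_1,\dots,\theta_K\in U_\lambda$, are nonzero and have the same sign.*

**Proof:** Choose $\omega\in U_\lambda$ with $|\hat f(\omega)|>\delta+\varepsilon/2$, and let $\theta_1,\dots,\theta_K\in U_\lambda$. The sums $\hat\varphi(\theta_1,\dots,\theta_K)$ and $\hat f(\omega)$ agree term by term, except possibly at the points on the decision boundary of $\theta^*(\lambda)$. There are at most $m$ such points, so the sums differ by at most $\delta$.

Hence every estimate is within $\delta+\varepsilon/2$ of $\hat f(\omega)$, and so is $\hat f(\theta)=\hat\varphi(\theta,\dots,\theta)$ for every $\theta\in U_\lambda$. All these numbers therefore have the strict sign of $\hat f(\omega)$. ∎

### 5.2 The fairness guarantee

**Theorem 5.2 (Fairness after finitely many iterations)** *Suppose that Assumptions 1–6 and (1) hold, and let $\varepsilon>0$. There are deterministic integers $t_s$ and $T_0$ with the following property. For every $T\ge T_0$, with step size $T^{-1/2}$, and every $t_{\rm gossip}$ satisfying (4), the models produced by D-SearchFair in round $t_s$ satisfy*

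$$\mathbb E\max_i|\hat f(\theta_i)|\le\varepsilon+m\max\Big(\frac1{N_1},\frac1{N_{-1}}\Big).$$

*The expectation is over the D-SGD samples.*

**Proof:** *The exact bisection reaches a fair midpoint.* For large $c$, the continuity (3) shows that $\theta^*$ maps the whole bracket of round $c$ into $U_{\lambda_\infty}$. By (1), $\hat f$ then takes a value $\le0$ and a value $\ge0$ on $U_{\lambda_\infty}$, so $\lambda_\infty$ is fair by Lemma 5.1. Since $U_{\lambda_c}\subseteq U_{\lambda_\infty}$, the midpoint $\lambda_c$ is fair too. Let $t_s$ be the first round whose midpoint is fair.

*The clients follow it there.* Consider a reference run with the same initial models and samples as the actual run, in which every client is made to use $\lambda_c$ in round $c$. Let $E$ be the event that, for every $c\le t_s$, all reference models of round $c$ lie in $U_{\lambda_c}$.

Apply Lemma 3.1 to these finitely many rounds in turn. If a round continues from the previous models, the previous application supplies the required moment bound. Each $U_{\lambda_c}$ is a neighborhood of $\theta^*(\lambda_c)$, so Markov's inequality gives $\mathbb P(E)\to1$ as $T\to\infty$. Choose $T_0$ so that $\mathbb P(E)\ge1-\varepsilon/2$ for all $T\ge T_0$.

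On $E$, the two runs produce the same models through round $t_s$. Indeed, suppose they begin round $c$ with the same models and every client holds the exact bracket, as is true for $c=1$. Then all clients use $\lambda_c$ and obtain the reference models, which lie in $U_{\lambda_c}$. If $c<t_s$, then $\lambda_c$ is not fair, so Lemma 5.1 gives every estimate the sign of $\hat f(\theta^*(\lambda_c))$. Every client therefore makes the exact update, and the induction continues.

Thus, on $E$, all models of round $t_s$ lie in $U_{\lambda_{t_s}}$, where $|\hat f|\le\delta+\varepsilon/2$. Outside $E$ we have $|\hat f|\le1$. Hence

$$\mathbb E\max_i|\hat f(\theta_i)|\le\delta+\frac\varepsilon2+\big(1-\mathbb P(E)\big)\le\delta+\varepsilon.\qquad∎$$

### 5.3 Comparison with the original proof

Theorem 5.5 of [5] follows by taking $t_{\text{D-SGD}}=T_0$. As there, the constant step size depends on the target accuracy. The number of gossip iterations chosen in [5] satisfies $4\sqrt2K\rho^{\,t_{\rm gossip}}\le\varepsilon$, which implies (4).

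The original argument pays $\delta$ once to find a nearly fair exact minimizer, and again to pass to the clients' models. Here fairness is a property of a whole neighborhood, so $\delta$ is paid once.

The new argument also avoids two steps of [5] that would need further justification:

- The proof of Theorem 5.5 there branches on the sign of an *expected* estimate, while the algorithm branches on the realized estimates. The event $E$ handles the realized ones.
- The proof of Lemma 5.4 there infers that the endpoint scores become constant because they take finitely many values. Finiteness alone does not imply this, and we do not need the claim.

## 6 LIMITATIONS AND EXTENSIONS

### 6.1 Endpoints of the bracket

In [5], the range of $\lambda$ in Assumption 6 is written $(\lambda_-,\lambda_+)$. The proof there applies the assumption at the limit of the bisection, which can be an endpoint. We have therefore stated it on the closed bracket.

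No case of the literal statement, with a nonempty open interval, is lost. Assumption 1 of [5] also requires $\tilde f$ to be bounded on $\mathbb R^d$. A bounded convex function on $\mathbb R^d$ is constant, so $\theta^*$ is then independent of $\lambda$ and the two readings coincide. Our proof does not use this boundedness condition, so it also covers nonconstant surrogates.

For such surrogates the endpoints cannot be omitted. Take $K=d=1$, $h_\theta(x)=\theta x$, and the two data points $(1,1,1)$ and $(-1,-1,-1)$. Then $\hat f(\theta)=\operatorname{sign}\theta$, with $\hat f(0)=0$. With the logistic loss and the corresponding surrogate of [5], both points give

$$G(\theta)=\log(1+e^{-\theta})+\lambda\big(2\log(1+e^\theta)-1\big)+\beta\theta^2.$$

Since $G'(0)=\lambda-\frac12$, we have $\theta^*(\frac12)=0$ and $\theta^*(\lambda)>0$ for $0\le\lambda<\frac12$. So $\lambda_+=0$ and $\lambda_-=\frac12$ satisfy (1), and $m=0$ is valid on the open bracket. Yet in any fixed round, the model has score $1$ for all large $T$.

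### 6.2 Rates and other solvers

Like the original theorem, Theorem 5.2 gives no explicit bound on $t_s$, no accuracy guarantee, and no control of later rounds, in which the clients' brackets may differ.

D-SGD enters the proof only through the conclusion of Lemma 3.1. Any other step size schedule or decentralized solver with that property gives the same guarantee.

## 7 CONCLUSION

Near an exact minimizer, at most $m$ predictions can change, so the nearby models are either all nearly fair or all biased toward the same group. Applying this fact at the limit of the exact bisection, and then along its midpoints, proves the guarantee of [5] with half the boundary term.

## APPENDIX

### Proof of Lemma 3.1

We use $K\times d$ matrices with the Frobenius norm. Let $\Theta_t$ have rows $\theta_i^{(t)}$, and let every row of $\Theta^*$ be $\theta^*$. Let $\Gamma(\Theta)$ have rows $\nabla G_i(\theta_i,Z_i)$. By dominated convergence, its mean $\gamma(\Theta)$ has rows $\nabla g_i(\theta_i)$. The iteration reads $\Theta_{t+1}=W(\Theta_t-\eta\Gamma(\Theta_t))$.

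Put $B=\gamma(\Theta^*)$ and $\sigma^2=\mathbb E\|\Gamma(\Theta^*)-B\|^2$. The rows of $B$ sum to zero, so $\|W^kB\|\le\rho^k\|B\|$. Hence $V=-\sum_{k\ge1}W^kB$ is well defined and satisfies $V=W(V-B)$. The shifted error $\Delta_t=\Theta_t-\Theta^*-\eta V$ therefore obeys

$$\Delta_{t+1}=W\big(\Delta_t-\eta(\Gamma(\Theta_t)-B)\big).\tag{5}$$

Write $\mathbb E_t$ for expectation given the past. Adding and subtracting $\gamma(\Theta^*+\eta V)$, then using strong convexity and smoothness, gives

$$\langle\Delta_t,\gamma(\Theta_t)-B\rangle\ge\mu\|\Delta_t\|^2-\eta L\|V\|\,\|\Delta_t\|.$$

Adding and subtracting $\Gamma(\Theta^*)$, evaluated on the same samples, gives

$$\mathbb E_t\|\Gamma(\Theta_t)-B\|^2\le2L^2\|\Delta_t+\eta V\|^2+2\sigma^2.$$

Take squared norms in (5), use $\|W\|_{\rm op}=1$, and expand. For $\eta\le1$, the two bounds above and $2\|\Delta_t\|\le1+\|\Delta_t\|^2$ yield

$$\mathbb E_t\|\Delta_{t+1}\|^2\le(1-2\eta\mu)\|\Delta_t\|^2+A\eta^2\big(1+\|\Delta_t\|^2\big),$$

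where $A=L\|V\|+4L^2(1+\|V\|^2)+2\sigma^2$. When $\eta\le\min(1,1/\mu,\mu/A)$, the right side is at most $(1-\eta\mu)\|\Delta_t\|^2+A\eta^2$. Iterating,

$$\mathbb E\|\Delta_T\|^2\le e^{-\eta\mu T}\,\mathbb E\|\Delta_0\|^2+\frac{A\eta}{\mu}.$$

For $\eta=T^{-1/2}$ this tends to zero, because $\mathbb E\|\Delta_0\|^2$ stays bounded. Since $\Theta_T-\Theta^*=\Delta_T+\eta V$, the lemma follows. ∎
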